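# Minimax Randomized Response with Interaction: The Risk to Third Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating the probabilities of $k$ categories from $n$ respondents under local differential privacy and squared error loss. A subset design is known to be minimax for unbiased estimation and to give the leading term of the minimax risk. We allow all estimators and all fully interactive protocols. For fixed $k$ and fixed privacy level $\log\gamma$, we determine the minimax risk up to an error $o(n^{-2})$, with explicit coefficients of $n^{-1}$, $n^{-3/2}$ and $n^{-2}$. Two rounds of questioning attain this expansion. If $\gamma^2>(k-1)(k-2)/2$, interaction lowers the risk by at most $O(e^{-c\sqrt n})$. Otherwise, for all large $n$, no non-interactive method is minimax. The gain from interaction is then of order $n^{-2}$, with a constant that we determine, except at finitely many privacy levels, where it is of order $n^{-3/2}$.

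**Key words and Phrases:** Adaptive design; categorical data; higher order minimaxity; local differential privacy; observed information; $t$-subset design.

## 1. Introduction

Randomized response (RR), which goes back to Warner (1965), lets each respondent release a randomized version of a sensitive answer. Local differential privacy requires that changing the true answer change the probability of any output by a factor of at most $\gamma>1$. Suppose the answers $X_1,\dots,X_n$ are independent, with an unknown distribution $\pi$ on $k\ge2$ categories. We wish to choose both the randomization and an estimator of $\pi$ so as to minimize the largest mean squared error.

The $t$-subset design of Wang et al. (2016) and Ye and Barg (2018) reports a set of $t$ categories. Each set that contains the true category is $\gamma$ times as likely as each set that does not. Put

$$f(t)=\frac{k^2(t\gamma^2+k-t)}{(t\gamma+k-t)^2},\qquad d=k-1,\qquad M=\frac{d^2}{f(q)-k},$$

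where $q$ is the largest maximizer of $f$ on $\{1,\dots,k-1\}$. Chai and Nayak (2019, Theorem 3.3) showed that the minimax risk is $M/n$, attained by the $q$-subset design, if all respondents use one design and the estimator is linear and unbiased. They left open the problem for interactive mechanisms, in which a respondent's design may depend on earlier outputs.

Park, Nam and Lee (2024, Theorem 3.9) removed linearity while keeping unbiasedness, and Pan (2026) gave related finite-sample bounds. Ye and Barg (2019) allowed biased estimators and showed that no fixed design improves the leading term $M/n$. For interactive mechanisms, Duchi, Jordan and Wainwright (2018) and Barnes, Chen and Özgür (2020) obtained rates, and Steinberger (2024) developed a first order efficiency theory. Interaction is known to help in some other problems (Joseph et al., 2019; Butucea, Rohde and Steinberger, 2023). For the present problem, these results do not say whether it helps, because its effect lies beyond the leading term.

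We drop linearity, unbiasedness and non-interactivity together. Throughout, $k$ and $\gamma$ are fixed and $n\to\infty$. Theorem 3.1 shows that the minimax risk is

$$R_n=\frac{M}{(\sqrt n+\sqrt b)^2}\Big(1+\frac{C+o(1)}{n}\Big),\tag{1.1}$$

where $b=1$ and $C=0$ if $q=1$, and $b$ and $C$ are given in Section 2 otherwise. Theorem 4.1 shows that interaction strictly helps for large $n$ whenever $q\ge2$, and measures the gain. For example, if $k=4$ and $\gamma<\sqrt3$, then $b=3$ and $C=-1$. The constant $-1$ becomes $0$ if the designs must be assigned in advance, and $2$ if they must also be identical.

Several ideas in the proofs are borrowed. The lower bound starts from the weighted van Trees inequality of Gill and Levit (1995), and one step uses second derivatives as in Bhattacharyya (1946). The link between higher order minimaxity and Schrödinger equations, which guides our prior and shrinkage rule, is due to Levit (1980, 1985); see also Tsang (2020). Our second round corrects the observed information of the first. This follows Lane (2017, 2019), who used adaptation to remove the loss caused by statistical curvature (Efron, 1975).

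Section 2 formulates the problem and Section 3 derives (1.1). Section 4 makes the comparison with non-interactive methods, and Section 5 notes the limits of the results.

## 2. Protocols and Optimality Criteria

**Definition 2.1.** A *protocol* of level $\gamma$ produces a transcript $Z$ whose density, given true values $i_1,\dots,i_n$ and with respect to a fixed $\sigma$-finite measure, has the form $\prod_{j=1}^n p_j(Z,i_j)$, where $p_j(Z,i)\le\gamma\,p_j(Z,i')$ for all $j,i,i'$.

This covers sequentially interactive mechanisms and shared randomness. It also covers fully interactive protocols, in which a respondent may be questioned repeatedly and the privacy condition applies to the whole transcript. To obtain the product form, group the conditional probabilities of the messages by their author, as in Barnes et al. (2020).

Let $R_n$ be the infimum of $\sup_\pi E_\pi|\hat\pi-\pi|^2$ over all protocols and all estimators. Let $R_n^{\rm ni}$ be the infimum when the respondents use independent mechanisms fixed in advance. Let $R_n^{\rm c}$ be the infimum when they also use a common mechanism. Mechanisms may depend on $n$. Clearly $R_n\le R_n^{\rm ni}\le R_n^{\rm c}\le M/n$.

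Since $f(t)-k=k(\gamma-1)^2t(k-t)/(t\gamma+k-t)^2$, we have

$$f(t)\ge f(t-1)\iff\gamma^2\le\frac{(k-t)(k-t+1)}{t(t-1)},$$

with equality on both sides together (Park et al., 2024, Proposition 3.7). Hence $q\le k/2$, and $q=1$ exactly when $\gamma^2>(k-1)(k-2)/2$. For $q\ge2$ we call the problem *tied* if $f(q-1)=f(q)$, and *regular* otherwise. For each $k$, only finitely many $\gamma$ are tied.

For $q\ge2$ put

$$\eta_q=\frac{d(k-2q)^2}{(k-2)^2q(k-q)},\qquad \nu_0=\frac{k(k-3)}2,\qquad \omega=\frac{d(k-2)(1-\eta_q)}{\nu_0}.$$

Here $\omega>0$, because $1-\eta_q=k^2(q-1)(k-q-1)/\{(k-2)^2q(k-q)\}$. Define $\eta,\nu,\chi$ as follows.

| | $\eta$ | $\nu$ | $\chi$ |
|---|---|---|---|
| regular | $\eta_q$ | $\nu_0$ | $0$ |
| tied | $0$ | $\nu_0+d$ | $(k-2)\eta_q$ |

Finally, let $\kappa=(k-2)\eta$, $b=d-\kappa$, $\xi=(d-2\kappa-3\eta)/2$, and

$$C_*=\frac{\kappa d^2(1-\eta)^2}{2b^2}-\frac{(k+1)\kappa(1-\eta)}{b}-\frac{2\nu\xi^2}{bd},\qquad C=C_*+2\chi.\tag{2.1}$$

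We next rescale the problem. Let $H$ be the space of vectors in $\mathbb R^k$ with sum zero. Let $I$ be its identity operator, regarded as a $k\times k$ projection matrix. Matrices and tensors carry the Frobenius norm. With $\pi_u$ the uniform distribution, put

$$a=d/M,\qquad x=\sqrt a\,(\pi-\pi_u)\in H,$$

and let $\Theta$ be the range of $x$. Risks for $\pi$ are $M/d$ times risks for $x$.

Define $z_j\in H$ by $1+\sqrt a\,z_{ji}=kp_j(Z,i)/\sum_{i'}p_j(Z,i')$. The likelihood ratio with respect to $x=0$ is

$$L(x)=\prod_{j=1}^n(1+\langle z_j,x\rangle),\qquad \ell=\log L.$$

Each factor lies in $[1/\gamma,\gamma]$, so every derivative of $\ell$ of a given order is $O(n)$, uniformly.

Privacy confines $z_j$ to a polytope $K$. It is the convex hull of $\mathcal S_1,\dots,\mathcal S_{k-1}$, where $\mathcal S_t$ consists of the vectors arising from the $t$-subset design. This is the staircase decomposition of Kairouz, Oh and Viswanath (2016). On $\mathcal S_t$ we have $|z|^2=(f(t)-k)/a$. Thus $|z|^2\le d$ on $K$, with equality exactly on a finite set $\mathcal S$. This set is $\mathcal S_{q-1}\cup\mathcal S_q$ in the tied case and $\mathcal S_q$ otherwise.

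A *design* is a probability measure $\mu$ on $K$ with mean zero. Under a non-interactive protocol the $z_j$ are independent, with laws $(1+\langle z,x\rangle)\mu^j(dz)$ for some designs $\mu^j$. Conversely, a finitely supported design is implemented by the transition probabilities $P(z\mid i)=\mu(z)(1+\sqrt a\,z_i)$. The uniform measure $\mu_t$ on $\mathcal S_t$ is the $t$-subset design. Write

$$J_\mu(x)=\int\frac{zz'}{1+\langle z,x\rangle}\,d\mu,\qquad \Sigma_\mu=J_\mu(0),\qquad T^\mu_x=\int zz'\langle z,x\rangle\,d\mu .$$

Here $J_\mu$ is the Fisher information. A permutation invariant design on $\mathcal S$ has $\Sigma_\mu=I$. Under such a design, $z$ is unbiased for $x$, with total variance $d-|x|^2$.

**Proposition 2.1.** *Under any protocol, the vectors $z_j/(1+\langle z_j,x\rangle)$ have mean zero and are uncorrelated. Also, $E_x(1+\langle z_j,x\rangle)^{-1}=1$. In particular, $E_x|\nabla\ell|^2=O(n)$.*

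*Proof.* Giving each respondent a separate distribution shows that $E_0\prod_j(1+\langle z_j,x_j\rangle)=1$ for all $x_1,\dots,x_n\in\Theta$. Differentiate in one or two of the $x_j$, or set one of them to zero, and put the others equal to $x$. □

## 3. Derivation of the Minimax Risk

Write $r=|x|^2$, $h=n^{-1/2}$ and $m=\sqrt b$. Let $\mathbf g$ be a standard normal vector in $H$. Fix a smooth radial function $\zeta:H\to[0,1]$ that equals 1 for $|x|\le1/2$ and is positive exactly for $|x|<1$. The letter $c$ denotes positive constants. We assume $q\ge2$ until Theorem 3.1.

### 3.1. Locally Optimal Designs

Let $D_x=I\,\mathrm{diag}(x)\,I$. The symmetric operators on $H$ split orthogonally into the multiples of $I$, the matrices $D_x$ with $x\in H$, and the space $\mathcal N_0$ of matrices with zero diagonal. The last space has dimension $\nu_0$. Under permutations of the categories, these three spaces are absolutely irreducible and pairwise inequivalent (Young's rule; Sagan, 2001, Section 2.11). By Schur's lemma, $T^\mu_x$ is a multiple of $D_x$ whenever $\mu$ is permutation invariant.

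If $z\in\mathcal S_t\subset\mathcal S$, then

$$z_i^2=\alpha_tz_i+d/k,\qquad \alpha_t=(k-2t)\sqrt{d/\{kt(k-t)\}}.\tag{3.1}$$

Note that $\alpha_t$ is strictly decreasing in $t$. Comparing diagonals gives $T^{\mu_q}_x=\sqrt{k\eta_q}\,D_x$, and shows that $N_0(z)=zz'-I-T^{\mu_q}_z$ lies in $\mathcal N_0$ for $z\in\mathcal S_q$. Since $|D_x|^2=(k-2)r/k$, orthogonality gives $|N_0(z)|^2=\nu_0\omega$. Schur's lemma then yields

$$\int N_0\,d\mu_q=0,\qquad \int z_iN_0\,d\mu_q=0,\qquad \int N_0\langle N_0,A\rangle\,d\mu_q=\omega A\quad(A\in\mathcal N_0).\tag{3.2}$$

Let $T_x=\sqrt{k\eta}\,D_x$. Thus $T=T^{\mu_q}$ when $\chi=0$, and $T=0$ in the tied case. Let $\mathcal N$ be $\mathcal N_0$ in the regular case, and the space of all traceless symmetric operators in the tied case. Its dimension is $\nu$.

Let $\Pi$ be the orthogonal projection on $\mathcal N$, and put $N(z)=\Pi(zz')$. Then

$$zz'=I+T_z+N(z)\qquad(z\in\mathcal S).\tag{3.3}$$

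Put $y=T_xx$, $s=\langle x,y\rangle$ and $Q=\Pi(xx')$. Let $Q_0$ be the projection of $xx'$ on $\mathcal N_0$. Direct multiplication gives, for $e\in H$,

$$\operatorname{tr}T_x=0,\qquad T_xe=T_ex,\qquad \langle T_x,T_e\rangle=\kappa\langle x,e\rangle,\qquad T_x^2=T_y+\eta(rI-xx').\tag{3.4}$$

**Lemma 3.1.** *Let $\mu^0$ be a permutation invariant design with support $\mathcal S$. For $x$ near $0$ there are designs $\mu^*_x$ with support $\mathcal S$, smooth in $x$, with $\mu_0^*=\mu^0$, that minimize $\operatorname{tr}J_\mu(x)^{-1}$ among designs on $\mathcal S$. The matrix $V(x)=J_{\mu^*_x}(x)^{-1}$ is permutation equivariant and does not depend on $\mu^0$. With $v=\operatorname{tr}V$, the following hold.*

*(a) $V=I+T_x+O(r)$ and $v=d-br+d(1-\eta)s+v_4+O(|x|^5)$, where*

$$v_4=-(1-\eta)(\kappa r^2+d|y|^2)-\xi^2|Q|^2.$$

*(b) If $\chi=0$ and $A_2=\xi Q-\omega Q_0$, then*

$$I-VJ_{\mu_q}=A_2+O(|x|^3),\qquad \operatorname{tr}J_{\mu_q}^{-1}=v+|A_2|^2+O(|x|^5).$$

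*(c) Under every protocol, $E_x|V\nabla\ell|^2\le nv-c\sum_jE_x\operatorname{dist}(z_j,\mathcal S)$.*

*Proof.* For a design $\mu$ on $\mathcal S$, put $\sigma(z)=\mu(z)/(1+\langle z,x\rangle)$ and $J=J_\mu(x)$. Since $\mu$ has mass one and mean zero, $\sum\sigma=1+x'Jx$ and $\sum\sigma z=-Jx$. By (3.3),

$$J=(1+x'Jx)I-T_{Jx}+N,\qquad N=\sum\sigma(z)N(z)\in\mathcal N.\tag{3.5}$$

For small $x$, this linear equation has a unique solution $J(x,N)$.

We claim that every small $N$ occurs. First, the map $\sigma\mapsto(\sum\sigma,\sum\sigma z,\sum\sigma N(z))$ is onto $\mathbb R\times H\times\mathcal N$. To see this, suppose that $e_0+\langle e,z\rangle+z'Az=0$ on $\mathcal S$, with $A\in\mathcal N$. Write $A=A_0+D_{\tilde e}$ with $A_0\in\mathcal N_0$, so that $\tilde e=0$ in the regular case. By (3.1), $z'D_{\tilde e}z=\alpha_t\langle\tilde e,z\rangle$ on $\mathcal S_t$. Now (3.2) gives $A_0=0$. It follows that $e_0=0$ and $e+\alpha_t\tilde e=0$ for each $\mathcal S_t\subset\mathcal S$. Hence $e=\tilde e=0$ in both cases.

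Using an affine right inverse through $\mu^0$, choose positive weights $\sigma$ with moments $(1+x'Jx,-Jx,N)$, where $J=J(x,N)$. Then $\sigma(z)(1+\langle z,x\rangle)$ is a design with information $J$, as claimed.

The function $\operatorname{tr}J(0,N)^{-1}=\operatorname{tr}(I+N)^{-1}$ has a nondegenerate minimum at $N=0$. The implicit function theorem gives a smooth equivariant local minimizer $N^*(x)$, and hence $\mu_x^*$. The minimum is global because $\operatorname{tr}J_\mu^{-1}$ is convex in $\mu$.

Give $x$ weight 1 and $N$ weight 2, and write $J=I+J_1+J_2+\cdots$ accordingly. Iteration of (3.5) gives

$$J_1=-T_x,\qquad J_2=rI+T_y+N,\qquad J_3=-sI-T_{J_2x},\qquad \operatorname{tr}J_4=d\,x'J_2x.$$

By (3.4), the terms of $\operatorname{tr}J^{-1}$ of weights 1, 2 and 3 are $0$, $-br$ and $ds-2\kappa s+\operatorname{tr}T_x^3=d(1-\eta)s$. The term of weight 4 is

$$(2\kappa-d)x'J_2x+|J_2|^2-3\langle T_x^2,J_2\rangle+|T_x^2|^2.$$

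Its ingredients are

$$x'J_2x=r^2+|y|^2+\langle Q,N\rangle,\qquad |J_2|^2=dr^2+\kappa|y|^2+|N|^2,$$

$$\langle T_x^2,J_2\rangle=\kappa r^2+(\kappa-\eta)|y|^2-\eta\langle Q,N\rangle,\qquad |T_x^2|^2=\kappa\eta r^2+(\kappa-2\eta)|y|^2.$$

So this term equals $v_4+|N-\xi Q|^2$. Therefore $N^*=\xi Q+O(|x|^3)$, which proves (a). If $\chi=0$, then (3.2) shows that $\mu_q$ has $N=\omega Q_0+O(|x|^3)$. This proves (b).

For (c) we use the equivalence argument of optimal design (Kiefer, 1974). Perturb $\mu_x^*$ by an arbitrary signed measure on $\mathcal S$ with mass and mean zero. Optimality shows that $|Vz|^2/(1+\langle z,x\rangle)$ is affine in $z$ on $\mathcal S$. Its $\mu_x^*$-average is $v$. So there is a smooth $e(x)$, with $e(0)=0$, such that

$$\Delta_x(z)=v+\langle e(x),z\rangle-\frac{|Vz|^2}{1+\langle z,x\rangle}$$

vanishes on $\mathcal S$.

We have $\Delta_0(z)=d-|z|^2\ge c\operatorname{dist}(z,\mathcal S)$ on $K$. Indeed, write $z=\sum_l a_lz^l$ as a convex combination of the points of $\bigcup_t\mathcal S_t$, with largest weight $a_1\ge2^{-k}$. Then

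$$d-|z|^2=\sum_la_l(d-|z^l|^2)+\tfrac12\sum_{l,l'}a_la_{l'}|z^l-z^{l'}|^2.$$

This is at least $c$ if $z^1\notin\mathcal S$, and at least $c|z-z^1|$ otherwise.

The difference $\Delta_x-\Delta_0$ vanishes on $\mathcal S$ and has Lipschitz constant $O(|x|)$. Hence $\Delta_x(z)\ge c\operatorname{dist}(z,\mathcal S)$ for small $x$. Divide by $1+\langle z,x\rangle$, put $z=z_j$, and apply Proposition 2.1. □

The next lemma constructs the shrinkage rule. The same rule will serve in both bounds.

**Lemma 3.2.** *For $0\le\varepsilon\le1$ put $c_2=-d(1-\eta)/(2m)$, $\mathcal P=v_4+c_2^2|y|^2+\varepsilon r^2$, and*

$$\phi(x)=(m+c_1h)x+c_2y-\frac{\nabla\mathcal P}{8m},\qquad -2c_1=2b+C_*+\frac{\varepsilon(d+2)}b.$$

*Then, for $x$ near $0$,*

$$v+|\phi|^2-2h\operatorname{tr}(V\nabla\phi)=d-2dmh-2dc_1h^2-\varepsilon r^2+O\big(|x|(r+h)^2\big).\tag{3.6}$$

*The same holds for any smooth $V$ with the expansions of Lemma 3.1(a) in which $v_4$ is increased by an invariant quartic form $\Phi$, provided $C_*$ is increased by $E\Phi(\mathbf g)/(bd)$.*

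*Proof.* The terms in $r$ and $s$ cancel by the choice of $m$ and $c_2$. The quartic terms sum to $-\varepsilon r^2$, because $\langle x,\nabla\mathcal P\rangle=4\mathcal P$. There is no term of order $h|x|$, because $\nabla y=2T_x$ is traceless.

The Laplacian of $\mathcal P$ is an invariant quadratic form, and so a multiple of $r$. Gaussian integration by parts identifies it as $4rE\mathcal P(\mathbf g)/d$. The coefficient of $hr$ is therefore

$$2mc_1+2mb-4c_2\kappa+E\mathcal P(\mathbf g)/(md).$$

At $x=\mathbf g$ we have $Er^2=d(d+2)$, $E|y|^2=2\kappa d$ and $E|Q|^2=2\nu$. Hence

$$E\mathcal P(\mathbf g)=-(1-\eta)\kappa d(3d+2)-2\nu\xi^2+\frac{\kappa d^3(1-\eta)^2}{2b}+\varepsilon d(d+2).$$

By (2.1), the coefficient of $hr$ vanishes. The same calculation proves the last assertion. □

### 3.2. A Lower Bound for All Protocols

Take $\varepsilon=0$ and $\rho_n=n^{-1/5}$. We use the permutation invariant prior density

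$$w(x)\propto\zeta(x/\rho_n)^4\exp(-\Psi(x)/h),\qquad \Psi=mr/2+(c_2-m)s/3.$$

Let $E$ and $\|\cdot\|$ denote expectation and $L^2$ norm under the joint law of $(x,Z)$.

Since $\rho_n^3/h\to0$ and $\rho_n^2/h=n^{1/10}$, the vector $x/\sqrt h$ converges to $\mathbf g/\sqrt m$, with all moments. The region $|x|>\rho_n/2$ contributes less than any power of $h$ to the following estimates, and the factor $\zeta^4$ ensures integrability there:

$$E|\nabla\log w|^4=O(h^{-2}),\qquad E|\nabla^2w/w|^2=O(h^{-2}).$$

Divergences of matrices are taken row by row. Put

$$u=\phi+h\operatorname{div}(Vw)/w.$$

We have $V\nabla\Psi=mx+c_2y+O(|x|^3)$ and $\operatorname{div}V=O(|x|)$. So $u=O(|x|^3+h|x|)$ for $|x|\le\rho_n/2$, and $\|u\|^2=O(h^3)$.

For a matrix $A(x,Z)$ that is smooth in $x$, define

$$\mathcal DA=\frac{\operatorname{div}(AwL)}{wL}=A(\nabla\ell+\nabla\log w)+\operatorname{div}A.$$

Integration by parts gives $E\langle\Phi,\mathcal DA\rangle=-E\langle\nabla\Phi,A\rangle$ for smooth vector functions $\Phi$.

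Let $\delta(Z)$ be an estimator of $x$. By projection on $\Theta$, we may assume that it is bounded. Set

$$\beta=\frac1{1+mh},\qquad U=\beta h^2\mathcal DV,\qquad \Omega_n=n\|\delta-x-U\|,\qquad \mathcal E_n=\frac1n\sum_jE\operatorname{dist}(z_j,\mathcal S).$$

**Lemma 3.3.** *Uniformly over protocols and estimators,*

$$nE|\delta-x|^2\ge\beta^2d(1+C_*h^2)+c\,\mathcal E_n+h^2\Omega_n^2-o(h^2).\tag{3.7}$$

*Proof.* Since $E\langle\delta-x,U\rangle=\beta h^2Ev$ and $E_x\nabla\ell=0$,

$$nE|\delta-x|^2=2\beta Ev-\beta^2h^2E|V\nabla\ell|^2-\beta^2E|u-\phi|^2+h^2\Omega_n^2.$$

Integration by parts gives $E|u-\phi|^2=E\{|u|^2-|\phi|^2+2h\operatorname{tr}(V\nabla\phi)\}$. Apply Lemma 3.1(c), and note that $2\beta-\beta^2=\beta^2(1+2mh)$. We obtain

$$nE|\delta-x|^2\ge\beta^2E\big\{(1+2mh)v+|\phi|^2-2h\operatorname{tr}(V\nabla\phi)-|u|^2\big\}+c\,\mathcal E_n+h^2\Omega_n^2.\tag{3.8}$$

Now $Ev=d(1-mh)+o(h)$. By (3.6), the expectation on the right equals $d(1+C_*h^2)+o(h^2)$. □

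The remainder $\Omega_n$ cannot always be made small. To bound it from below, put

$$F=\beta(x+h^2V\nabla\ell)-\beta h(\phi-mx).$$

Then $x+U=F+\beta hu$, so $\|\delta-F\|\le h^2(\Omega_n+o(1))$. Integration by parts and the Cauchy–Schwarz inequality give

$$|E\langle\nabla F,A\rangle|\le h^2(\Omega_n+o(1))\,\|\mathcal DA\|.\tag{3.9}$$

Let $\psi(x,z)=\nabla_x\{x+V(x)z/(1+\langle z,x\rangle)\}$ and $\bar\psi=n^{-1}\sum_j\psi(x,z_j)$. On the support of $w$,

$$\nabla F=\beta\bar\psi+O(h\rho_n),\qquad \psi(x,z)=I+T_z-zz'+O(\rho_n).\tag{3.10}$$

Call a sequence of methods, possibly along a subsequence of sample sizes, *nearly optimal* if $nE|\delta-x|^2\le\beta^2d+o(h)$. By (3.7), such a sequence has $\mathcal E_n\to0$ and $\Omega_n=o(h^{-1/2})$.

**Lemma 3.4.** *For a nearly optimal sequence, $\|h^2\nabla^2\ell+I\|\to0$ and $\liminf\Omega_n^2\ge2\chi d$.*

*Proof.* Let $\bar z=n^{-1}\sum z_j$ and $A=I-n^{-1}\sum z_jz_j'$. Since $\bar z=h^2\nabla\ell+O(\rho_n)$, we have $\|\bar z\|\to0$. So (3.10) gives $\|\nabla F-A\|\to0$. Also, $\|\mathcal DA\|=O(h^{-1})$. Now (3.9) gives $\|A\|\to0$, which proves the first assertion.

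For the second, suppose $\chi>0$, so that $T=0$. Use an orthonormal basis $e_1,\dots,e_d$ of $H$, and put $B_i=T^{\mu_q}_{e_i}$. Then $\sum_i|B_i|^2=\chi d$. Define vectors $W$ and $W^0$ by

$$W_i=\frac{\langle B_i,\nabla^2(wL)\rangle}{wL},\qquad W^0_i=\nabla\ell'B_i\nabla\ell+\langle B_i,\nabla^2\ell\rangle.$$

The bounds on $w$ and Proposition 2.1 give $\|W-W^0\|=o(n)$. Two integrations by parts give $E\langle\Phi,W\rangle=E\sum_i\langle B_i,\nabla^2\Phi_i\rangle$.

First take $\Phi=W^0$. Since $\nabla^2W_i^0=2\nabla^2\ell\,B_i\nabla^2\ell+O(n|\nabla\ell|+n)$, we get $E\langle W^0,W\rangle=n^2(2\chi d+o(1))$. Consequently $\|W\|^2=n^2(2\chi d+o(1))$.

Next take $\Phi=F-\delta$. Here $\nabla V=O(\rho_n)$ and $\nabla^3\ell=2\sum_jz_j^{\otimes3}+O(n\rho_n)$. Hence

$$E\langle F-\delta,W\rangle=\frac2n\sum_jE\,z_j'T^{\mu_q}_{z_j}z_j+o(1).$$

By (3.1), on $\mathcal S_t\subset\mathcal S$ we have $z'T_z^{\mu_q}z=\sqrt{k\eta_q}\,\alpha_td\ge\chi d$. As $\mathcal E_n\to0$, the display is at least $2\chi d-o(1)$. The Cauchy–Schwarz inequality completes the proof. □

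### 3.3. A Two-Round Method

For a positive probability vector $\lambda$ on $\mathcal S$, let $\hat x(\lambda)$ maximize $\sum\lambda(z)\log(1+\langle z,x\rangle)$ over the bounded polytope on which all the logarithms are defined. The maximizer is unique and smooth in $\lambda$. By the likelihood equation,

$$\hat\mu(z)=\lambda(z)/(1+\langle z,\hat x\rangle)$$

is a design. We call it the *realized design*.

If $\lambda(z)=\mu(z)(1+\langle z,x\rangle)$ for a design $\mu$, then $(\hat x,\hat\mu)=(x,\mu)$. If $\lambda$ is the vector of observed relative frequencies, then for every $x$,

$$h^2\nabla\ell(x)=J_{\hat\mu}(x)(\hat x-x).\tag{3.11}$$

Fix $\mu^0$ as in Lemma 3.1. Fix a small $\theta_0>0$, and let $\theta=\lceil\theta_0n\rceil/n$. Define target designs

$$\tilde\mu_x=\mu^0+\zeta(x/\rho)(\mu_x^*-\mu^0).$$

Here $\rho$ is a constant, so small that $\mu^0+(\tilde\mu_x-\mu^0)/\theta_0$ is positive on $\mathcal S$ for all $x$. The protocol is as follows.

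1. The first $(1-\theta)n$ respondents use $\mu^0$. From their frequencies $\lambda_1$, compute $\hat x_1$ and $\hat\mu_1$.
2. The remaining $\theta n$ respondents use the design
$$\mu^{(2)}=\{\tilde\mu_{\hat x_1}-(1-\theta)\hat\mu_1\}/\theta.$$
Let $\lambda_2$ be their frequencies.

Compute $\hat x$ and $\hat\mu$ from the pooled vector $\lambda=(1-\theta)\lambda_1+\theta\lambda_2$.

As $x$ ranges over $\Theta$, the limits of $\lambda_1$ and $\lambda$ range over compact sets. Near these sets the formulas are smooth and $\mu^{(2)}$ is positive. Outside small neighborhoods of them, interpolate $\mu^{(2)}$ smoothly to $\mu^0$ and $\hat x$ smoothly to $0$. This changes the procedure only on an event of exponentially small probability. Every respondent answers once, using a design, so the protocol has level $\gamma$.

We use the following expansion. If $\Phi(x,\theta,\lambda_1,\lambda_2)$ is smooth, then

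$$E_x\Phi=\Phi_0+\Phi_1/n+\Phi_2/n^2+O(n^{-3}),\tag{3.12}$$

uniformly for $x\in\Theta$ and $\theta\in[\theta_0,2\theta_0]$, with coefficients smooth in $(x,\theta)$. To obtain it, apply Taylor's formula with a sixth order remainder, first to $\lambda_2$ given $\lambda_1$, and then to $\lambda_1$. The central moments of order $l$ of multinomial frequencies are polynomials in the cell probabilities and the reciprocal sample size, and are $O(n^{-\lceil l/2\rceil})$. By continuity, the coefficients in (3.12) can be identified along sequences with fixed rational $\theta$.

In particular, $E_x\hat x=x+b_1(x)/n+O(n^{-2})$ for a smooth function $b_1$, depending on $\theta$, which we extend smoothly to $H$. Put $\tilde x=\hat x-b_1(\hat x)/n$.

**Lemma 3.5.** *Uniformly on $\Theta$, the first, third and fourth moments of $\tilde x-x$ are $O(n^{-2})$. Its second moment matrix is $\tilde V/n+O(n^{-2})$, where $\tilde V=J_{\tilde\mu_x}(x)^{-1}$. Further,*

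$$nE_x|\tilde x-x|^2=\operatorname{tr}\tilde V+h^2\Gamma(x)+O(h^4),$$

*where $\Gamma$ is smooth and*

$$\Gamma(0)=2|T^{\mu^0}-T|^2+O(\sqrt\theta).$$

*The last implied constant depends only on $k$, $\gamma$ and $\mu^0$.*

*Proof.* Under $x$, the realized design converges to $\tilde\mu_x$, and $h^2E_x\nabla\ell\nabla\ell'\to J_{\tilde\mu_x}(x)$. So everything except the value of $\Gamma(0)$ follows from (3.11) and (3.12).

The derivative of the bias of $\tilde x$ is $E_x(\tilde x-x)\nabla\ell'-I$. By (3.12), it has a uniform expansion in powers of $1/n$ with error $O(n^{-2})$. Integrating along segments and using that the bias is $O(n^{-2})$, we see that all the coefficients vanish. Since $\nabla\ell(0)=n\bar z$, it follows that $E_0\langle\tilde x,\bar z\rangle=d/n+O(n^{-3})$. Also, $E_0|\bar z|^2=d/n$. Hence $\Gamma(0)=\lim n^2E_0|\tilde x-\bar z|^2$.

By (3.11), $\bar z=\Sigma_{\hat\mu}\hat x$. Under $x=0$, the mean of $\tilde x-\bar z$ is $O(n^{-2})$, and the variance of the bias correction is $O(n^{-3})$. Writing Var for total variance, we conclude that

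$$\Gamma(0)=\lim\operatorname{Var}_0\{n(\Sigma_{\hat\mu}-I)\hat x\}.\tag{3.13}$$

Let $\hat x_2,\hat\mu_2$ be computed from $\lambda_2$. Under $x=0$, linearization at $\mu^0$ gives, up to errors $O_p(h^2)$,

$$\hat\mu=(1-\theta)\hat\mu_1+\theta\hat\mu_2=\tilde\mu_{\hat x_1}+\theta(\hat\mu_2-\mu^{(2)}),\qquad \hat x_1-\hat x=\theta(\hat x_1-\hat x_2).$$

Given the first round, $\lambda_2$ has mean $\mu^{(2)}$ and is based on $\theta n$ observations. Therefore $\sqrt n\,(\hat\mu-\tilde\mu_{\hat x})$ has a centered normal limit with total variance $O(\theta)$.

Expanding $J_{\mu_x^*}(x)$ and using Lemma 3.1(a) gives $\Sigma_{\mu_x^*}=I+T_x^{\mu^0}-T_x+O(r)$. So $\sqrt n\,(\hat x,\Sigma_{\hat\mu}-I)$ converges to a jointly normal pair

$$(\mathbf g,\;T^{\mu^0}_{\mathbf g}-T_{\mathbf g}+Y),\qquad E|Y|^2=O(\theta).$$

Moments converge too, since the variables are smooth functions of multinomial frequencies. Substitution in (3.13) gives the result. □

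**Lemma 3.6.** *Given $0<\varepsilon\le1$, there is $\rho_1>0$ such that the estimator $\delta=\tilde x-h\,\zeta(\tilde x/\rho_1)\phi(\tilde x)$ satisfies*

$$\sup_{x\in\Theta}nE_x|\delta-x|^2\le\beta^2d\Big[1+\Big\{C_*+\frac{\Gamma(0)}d+O(\varepsilon)\Big\}h^2\Big]+O(h^3).$$

*The constant in $O(\varepsilon)$ depends only on $k$ and $\gamma$.*

*Proof.* Put $\tilde\phi=\zeta(x/\rho_1)\phi$, with $\rho_1\le\rho/2$. Taylor's formula and Lemma 3.5 give

$$nE_x|\delta-x|^2=\operatorname{tr}\tilde V+|\tilde\phi|^2-2h\operatorname{tr}(\tilde V\nabla\tilde\phi)+h^2\{\operatorname{tr}(\nabla\tilde\phi\,\tilde V\nabla\tilde\phi')+\Gamma(x)\}+O(h^2|\tilde\phi|+h^3).$$

For $|x|\le\rho_1/2$ we have $\tilde V=V$ and $\tilde\phi=\phi$, and the expression in braces is $bd+\Gamma(0)+O(|x|+h)$. By (3.6), the right side equals

$$d-2dmh+\{d(3b+C_*)+\Gamma(0)+O(\varepsilon)\}h^2-\varepsilon r^2+O\big(|x|(r+h)^2\big)+O(h^3).$$

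The constant in the first remainder does not depend on $\rho_1$. Choose $\rho_1$ so that this remainder, and the one in (3.6), are at most $\varepsilon(r^2+h^2)/2$ for $|x|\le\rho_1$. Since $\beta^2=1-2mh+3bh^2+O(h^3)$, the asserted bound holds for $|x|\le\rho_1/2$.

For $\rho_1/2\le|x|\le\rho_1$, the normalized risk is at most $v+|\phi|^2+O(h)\le d-\varepsilon r^2/2+O(h)$.

For $|x|\ge\rho_1$, it is $\operatorname{tr}\tilde V+O(h)$. Convexity and the Cramér–Rao inequality give $\operatorname{tr}\tilde V\le\operatorname{tr}J_{\mu^0}(x)^{-1}\le d-r$.

In the last two regions the normalized risk is thus at most $d-c$ for large $n$, which is below the asserted bound. □

**Theorem 3.1.** *Fix $k\ge2$ and $\gamma>1$.*

*(i) If $\gamma^2>(k-1)(k-2)/2$, then for some $c>0$,*

$$\frac M{(\sqrt n+1)^2}-O(e^{-c\sqrt n})\le R_n\le R_n^{\rm ni}\le R_n^{\rm c}\le\frac M{(\sqrt n+1)^2}.$$

*(ii) Otherwise, with $b$ and $C$ as in Section 2,*

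$$R_n=\frac Mn-\frac{2M\sqrt b}{n^{3/2}}+\frac{M(3b+C)}{n^2}+o(n^{-2}).$$

*Equivalently, (1.1) holds. The expansion is attained by two-round protocols in which every respondent answers once.*

*Proof.* We begin with (ii). Lemmas 3.3 and 3.4 give the lower bound along every nearly optimal subsequence. Along a subsequence with $nE|\delta-x|^2\ge\beta^2d+ch$, the bound is immediate. These two cases suffice.

For the upper bound in the regular case, take $\mu^0=\mu_q$, so that $T^{\mu^0}=T$. In the tied case, let $\mu^0$ approach $\mu_q$ while keeping positive mass on $\mathcal S_{q-1}$. Then $|T^{\mu^0}-T|^2\to\chi d$. For each $\mu^0$, choose $\theta_0$ and $\varepsilon$ small and apply Lemmas 3.5 and 3.6. A diagonal choice as $n\to\infty$ attains $C_*+2\chi=C$.

In (i) we have $q=1$, and we take $m=1$. Under $\mu_1$, the estimator $\beta\bar z$ has constant risk

$$\beta^2(d-r)/n+(1-\beta)^2r=\beta^2d/n.$$

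This is the usual multinomial shrinkage (Trybuła, 1958), and it gives the upper bound.

For the lower bound, $\mathcal S$ is the vertex set of a simplex, so every function on it is affine. In particular, $zz'=I+T_z$ on $\mathcal S$, where $T=T^{\mu_1}$. The matrix $V=I+T_x-xx'$ then satisfies $Vz=(1+\langle z,x\rangle)(z-x)$ on $\mathcal S$. Hence $V=J_{\mu_1}^{-1}$, $v=d-r$ and $\operatorname{div}V=-kx$. The proof of Lemma 3.1(c) applies unchanged.

Take $\phi=x$, a small fixed $\rho$, and

$$w\propto\zeta(x/\rho)^4\prod_{z\in\mathcal S}(1+\langle z,x\rangle)^{1/(kh)-1}.$$

Then $u=0$ for $|x|\le\rho/2$. The product $\prod(1+\langle z,x\rangle)$ has its unique maximum at $0$, so $\|u\|^2=O(e^{-c/h})$. The derivation of (3.8) remains valid, and the expression in braces there is exactly $d-|u|^2$. □

## 4. Comparison with Non-interactive Methods

Suppose $q\ge2$. When $\chi=0$, that is, when the problem is regular or $q=k/2$, define

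$$G=\frac{E|A_2(\mathbf g)|^2}{bd}=\frac{2\nu_0(\omega-\xi)^2+2(\nu-\nu_0)\xi^2}{bd},$$

$$G_{\rm c}=G+b-1,\qquad G_{\rm ni}=G+b-\frac1d\max_\mu|\Sigma_\mu|^2,$$

where the maximum is over designs on $\mathcal S_q$. For such a design, $|N(z)|^2=d(b-1)$ and $\int N\,d\mu=\Sigma_\mu-I$. Hence

$$\operatorname{Var}_\mu N=db-|\Sigma_\mu|^2.\tag{4.1}$$

### 4.1. Bounds for Designs Fixed in Advance

**Lemma 4.1.** *If $\chi>0$, no sequence of non-interactive methods is nearly optimal. If $\chi=0$, every nearly optimal non-interactive sequence has $\liminf\Omega_n^2\ge dG_{\rm ni}$. If it uses a common design, then $\liminf\Omega_n^2\ge dG_{\rm c}$.*

*Proof.* Consider a nearly optimal sequence. Let $\mu^j$ be the design of respondent $j$, and let $\bar\mu=n^{-1}\sum\mu^j$. Put

$$B(x)=E_x\bar\psi=I-V(x)J_{\bar\mu}(x).$$

The derivatives of $B$ are bounded uniformly in $n$, and $\|\mathcal DB\|=O(h^{-1}\|B\|+h^{-1/2})$. Taking $A=B$ in (3.9) gives $\|B\|^2\le o(h^{1/2})\|B\|+o(h)$. So $\|B\|=o(h^{1/2})$. On the other hand,

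$$B=I-\Sigma_{\bar\mu}+T_x^{\bar\mu}-T_x\Sigma_{\bar\mu}+O(r),$$

while $Ex=0$ and $Exx'\sim hI/m$. It follows that $\Sigma_{\bar\mu}\to I$ and $T^{\bar\mu}\to T$.

Since $\mathcal E_n\to0$, every weak limit of $\bar\mu$ is supported on $\mathcal S$. In the tied case such a limit has $\int\sum_iz_i^3=0$, because $T=0$. But $\sum_iz_i^3=d\alpha_t$ on $\mathcal S_t$, and $\alpha_{q-1}>\alpha_q\ge0$. This is impossible if $\chi>0$, which proves the first assertion. If $\chi=0$, every weak limit is supported on $\mathcal S_q$, in both the tied and the regular case.

Now let $\chi=0$, and put

$$A_3=\frac1n\sum_j\{N(z_j)-E_xN(z_j)\},\qquad A=A_2(x)-A_3,\qquad \Lambda_n=\frac1n\sum_j\operatorname{Var}_{\mu^j}N.$$

Conditional independence gives $E|A|^4=O(h^4)$ and $E|A|^2=h^2(dG+\Lambda_n+o(1))$. The derivative of $A_3$ in the direction $e$ is $-\Pi T_e^{\bar\mu}$, which tends to $-\Pi T_e=0$. So $\nabla A\to0$ uniformly on the support of $w$, and $\|\mathcal DA-A\nabla\ell\|\to0$. Integration by parts and Lemma 3.4 give

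$$E\langle A\nabla\ell,\mathcal DA\rangle=-E\langle A\nabla^2\ell,A\rangle+o(1)=nE|A|^2+o(1).$$

Consequently,

$$\|\mathcal DA\|^2=dG+\Lambda_n+o(1).\tag{4.2}$$

We next evaluate $E\langle\nabla F,A\rangle$. By (3.10), $\Pi\psi(x,z)=-N(z)+O(\rho_n)$. Conditional independence therefore gives

$$-E\langle\bar\psi,A_3\rangle=h^2(\Lambda_n+o(1)).$$

The remaining term is $E\langle B,A_2\rangle$. It is affine in $\bar\mu$ and unchanged when the categories of $\bar\mu$ are permuted. So we may replace $\bar\mu$ by its average over all permutations. This average converges weakly to $\mu_q$. Consider the Taylor expansion of the resulting $B$.

- Its constant term is a multiple of $I$, and so is orthogonal to $A_2$.
- Its linear term is a multiple of $D_x$. It contributes nothing, since it is orthogonal to $A_2$ in the regular case, and $w$ is even in the tied case.
- Its quadratic term converges to $A_2$, by Lemma 3.1(b).

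The remainder contributes $O(h^{5/2})$. Altogether,

$$E\langle\nabla F,A\rangle=h^2(dG+\Lambda_n+o(1)).$$

With (3.9) and (4.2), this gives $\Omega_n^2\ge dG+\Lambda_n-o(1)$.

For a common design, $\Lambda_n\to d(b-1)$, because $\Sigma_{\bar\mu}\to I$. In general, $\int\operatorname{dist}(z,\mathcal S_q)\,d\bar\mu\to0$. By weak compactness, all but $o(n)$ of the $\mu^j$ are then arbitrarily close to designs on $\mathcal S_q$. By (4.1), $\liminf\Lambda_n\ge db-\max_\mu|\Sigma_\mu|^2$. □

**Lemma 4.2.** *Suppose $\chi=0$, and let $\mu$ be a design on $\mathcal S_q$. Divide the respondents into $k!$ groups whose sizes differ by at most one, and assign the $k!$ permuted copies of $\mu$ to these groups. Then there are estimators with*

$$\sup_{x\in\Theta}nE_x|\delta-x|^2\le\beta^2d\big[1+\{C_*+G+d^{-1}\operatorname{Var}_\mu N+o(1)\}h^2\big].$$

*Proof.* Construct $\tilde x$ from the pooled frequencies as in Section 3.3, with $\mathcal S_q$ in place of $\mathcal S$. Expansion (3.12) holds with the group proportions in place of $\theta$.

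The average design is $\bar\mu=\mu_q+O(h^2)$, and $\tilde V=J_{\bar\mu}^{-1}$. Since $\operatorname{tr}\Sigma_{\bar\mu}=d$,

$$\operatorname{tr}\tilde V=\operatorname{tr}J_{\mu_q}^{-1}+O(h^2|x|+h^4).$$

This error is absorbed by the remainders in the proof of Lemma 3.6. By Lemmas 3.1(b) and 3.2, that proof applies with $V$ replaced by $J_{\mu_q}^{-1}$ and $C_*$ replaced by $C_*+G$.

It remains to find $\Gamma(0)$. By continuity we may take equal group proportions, and then (3.13) holds. Linearization and (3.3) give

$$\Sigma_{\hat\mu}-I=n^{-1}\sum_jN(z_j)+O_p(h^2),\qquad \hat x=\bar z+O_p(h^2).$$

So $\sqrt n\,(\hat x,\Sigma_{\hat\mu}-I)$ has a centered normal limit $(\mathbf g,Y)$, with $E|Y|^2=\operatorname{Var}_\mu N$. By (3.2), $\mathbf g$ and $Y$ are independent. Thus $\Gamma(0)=E|Y\mathbf g|^2=\operatorname{Var}_\mu N$. Finally, let $\varepsilon\to0$ slowly. □

### 4.2. The Gain from Interaction

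**Theorem 4.1.** *Fix $k$ and $\gamma>1$ with $\gamma^2\le(k-1)(k-2)/2$.*

*(i) If the problem is regular, or is tied with $q=k/2$, then*

$$R_n^{\rm c}-R_n=\frac{M(G_{\rm c}+o(1))}{n^2},\qquad R_n^{\rm ni}-R_n=\frac{M(G_{\rm ni}+o(1))}{n^2},$$

*and $G_{\rm c}\ge G_{\rm ni}>0$.*

*(ii) If the problem is tied with $q<k/2$, both differences lie between positive constant multiples of $n^{-3/2}$ for all large $n$.*

*In particular, no non-interactive method is minimax once $n$ is large enough.*

*Proof.* In (i), Lemmas 3.3 and 4.1 give the lower bounds on $R_n^{\rm c}$ and $R_n^{\rm ni}$. Lemma 4.2 gives the upper bounds, with $\mu=\mu_q$ for $R_n^{\rm c}$ and with a maximizer of $|\Sigma_\mu|^2$ for $R_n^{\rm ni}$. Subtract the expansion of Theorem 3.1.

To prove positivity, view a design on $\mathcal S_q$ as a random $q$-subset. Let $a_{il}$ be the probability that it contains both $i$ and $l$. The mean zero condition gives $a_{il}\le a_{ii}=q/k$, and $\sum_{i,l}a_{il}=q^2$. Therefore

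$$|\Sigma_\mu|^2=\Big\{\frac{dk}{q(k-q)}\Big\}^2\Big(\sum_{i,l}a_{il}^2-\frac{q^4}{k^2}\Big)\le\frac{d^2q}{k-q}.$$

It follows that

$$G_{\rm ni}\ge G+\frac{kd(q-1)(k-2q)}{(k-2)q(k-q)}.\tag{4.3}$$

The last term is positive if $q<k/2$. If $q=k/2$, then $\omega-\xi=-d(k^2-7k+8)/\{2k(k-3)\}$. This is nonzero for every integer $k\ge4$, so $G>0$.

In (ii), Lemma 4.1 shows that $\liminf n^{3/2}(R_n^{\rm ni}-R_n)>0$. The upper bound follows from $R_n^{\rm c}\le M/n$ and Theorem 3.1. □

**Remark 4.1.** If $q$ divides $k$, equality holds in (4.3), as is seen by choosing one block of a partition uniformly. In the regular case with $q=k/2$,

$$G_{\rm ni}=\frac{(k^2-7k+8)^2}{4k(k-3)},\qquad G_{\rm c}=G_{\rm ni}+k-2.$$

For $k=4$ these equal 1 and 3, which gives the example of Section 1. There, the 2-subset design amounts to asking one of three randomized binary questions, chosen at random. Fixing the number of respondents per question removes the variability of those numbers. The second round improves further by assigning more respondents to the questions whose answers have larger variance.

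## 5. Discussion

For fixed $k$ and $\gamma$, we have found the minimax risk over all estimators and all fully interactive protocols up to $o(n^{-2})$. Once bias is allowed, shrinkage improves on the value $M/n$ at order $n^{-3/2}$. Interaction gives a further improvement of polynomial order exactly when $\gamma^2\le(k-1)(k-2)/2$. To the order studied, one corrective round captures all of it.

The gain is small relative to the leading term. In Theorem 4.1(i), it is asymptotically equivalent to having $G_{\rm ni}$ or $G_{\rm c}$ additional respondents. This number is about $k^2/4$ when $q=k/2$. In Theorem 4.1(ii), the number is of order $\sqrt n$, and we have determined its order but not its constant.

Our expansions are not uniform in $k$ or $\gamma$. In particular, they do not describe the transition between a regular and a tied privacy level. An exact formula for $R_n$ at each finite $n$, and the corresponding expansions under other loss functions, are not obtained here.
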